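# Transition to Linearity of Neural Networks on Directed Acyclic Graphs via Gaussian Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Liu and Belkin bounded the Hessian of a feedforward network on an arbitrary directed acyclic graph by $O((\log m+R)^{L^2}/\sqrt m)$ within distance $R$ of its random initialization. Here $L$ is the depth and $m$ is the minimum in-degree beyond the first layer. We give a short proof with the same exponent and failure probability, valid simultaneously on the whole ball. It consists of one induction and two lemmas, and replaces random matrix estimates by the classical comparison inequality for Gaussian processes.

## 1 Introduction

Near a random initialization, a wide neural network is almost a linear function of its weights. This was first observed as constancy of the Neural Tangent Kernel [6]. It was traced to a small Hessian in [8], where it was named *transition to linearity*. Further Hessian bounds for standard architectures appear in [1, 16], and [9] explains the phenomenon by sending the layer widths to infinity one after another.

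Zhu, Liu and Belkin [17] extended the Hessian bound to arbitrary directed acyclic graphs (DAGs), whose in-degrees may differ by polynomial factors. The normalized weight matrices can then have polynomially large spectral norms, so multiplying these norms across layers gives nothing. The proof in [17], the only one we know in this generality, splits the Hessian into blocks and applies a tail bound for matrix Gaussian series [13]. With the required estimates on Jacobians and matrix variances, it takes twelve lemmas and five inductions.

In this paper we estimate no Jacobian, Hessian block or matrix variance. We follow three *vectors* through the network: the pre-activations and their first two derivatives in one direction. We measure each vector by testing it against a fixed unit vector. Pulled back through a layer, the test vector becomes a Gaussian vector of length about one, with independent coordinates, whatever the graph. Gaussian comparison then removes the activation functions and returns us to the same quantities one layer earlier.

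The tools are classical. Removing activations layer by layer is standard in bounds on Gaussian and Rademacher complexity [3], and [3] also uses comparison with a sum of independent processes. The removal is carried out under a convex function in [5], with a Fernique-type inequality in [2]. A layerwise argument for linear networks near initialization is in [12]. In those works the noise is auxiliary and indexed by data points, whereas here it is supplied by the weights of the next layer. We also separate the largest coordinates of a vector from the rest, as is customary for quadratic and product empirical processes [11].

**Summary of contributions.** We reprove the main theorem of [17] (Theorem 3.6 there) and its version for hidden neurons (Theorem 3.8 there). The complete proof is in Appendices A and B. The supremum over the ball stays inside the expectation throughout, so the result covers weights chosen after seeing the initialization. The matrix lemmas of [17] treat the displacement from initialization as fixed.

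### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\mathsf B(w,R)$ for the closed Euclidean ball, and $H_f(w)$ for the Hessian of $f$ in the weights. For a vector $y$, let $\|y\|_{(k)}$ be the largest Euclidean norm of at most $k$ of its coordinates. Thus $\|y\|_{(1)}=\|y\|_\infty$. Products, absolute values and inequalities of vectors are coordinatewise.

For a random variable, $\|X\|_{L^q}=(\mathbb E|X|^q)^{1/q}$. The symbol $\lesssim$ hides a factor depending only on the depth $L$ and the constants $C_x,\gamma$ of Section 3.

## 2 Networks with acyclic graph architecture

We use the model of [17].

**Definition 2.1 (Feedforward network).** Fix a finite DAG. Its *inputs* are the vertices $u$ with no incoming edge, and they carry fixed values $f_u=x_u$. Any other vertex $v$ has an in-degree $m_v\ge1$ and an activation $\sigma_v$, and computes
$$
z_v=\frac1{\sqrt{m_v}}\sum_{u\to v}w_{uv}f_u,\qquad f_v=\sigma_v(z_v).
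$$
We call $z_v$ its *pre-activation*. The *outputs* are the vertices with no outgoing edge, and their activation is the identity. The initial weight vector $w_0$ has independent $\mathcal N(0,1)$ entries.

**Definition 2.2 (Layers and width).** A vertex lies in *layer* $\ell$ if the longest path from an input to it has length $\ell$. The last layer is $L\ge2$. The *width* $m$ is the least in-degree in layers $2,\dots,L$.

## 3 Transition to linearity of feedforward networks

**Assumption 3.1.** $\|x\|_\infty\le C_x$.

**Assumption 3.2.** Every activation $\sigma$ is twice differentiable, $|\sigma(0)|\le\gamma$, and $\sigma,\sigma',\sigma''$ are $\gamma$-Lipschitz.

**Assumption 3.3.** The in-degrees in layers $2,\dots,L$ are $O(m^\kappa)$ for a constant $\kappa$.

These are the hypotheses of [17]. Its Assumption 3.2 displays the Lipschitz conditions on $\sigma'$ and $\sigma''$. The bound on $|\sigma'|$ is not displayed, but is attributed to that assumption in Section 3.1 of [17] and used throughout. It cannot simply be omitted: $\sigma(t)=Kt$ meets the displayed conditions for every $K$, and gives a two-layer network with Hessian norm $K/\sqrt m$.

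**Theorem 3.4 (Hessian bound).** *Under Assumptions 3.1–3.3, the following holds for all sufficiently large $m$, every $R>0$ and each output $f_k$. With probability at least $1-\exp(-\log^2m)$,*
$$
\sup_{w\in\mathsf B(w_0,R)}\|H_{f_k}(w)\|\lesssim\frac{(\log m+R)^{L^2}}{\sqrt m}.
$$

A union bound covers polynomially many outputs at once, with failure probability $\exp(-\Omega(\log^2m))$. Taylor's formula gives the following consequence.

**Corollary 3.5 (Transition to linearity).** *On the same event, every $w\in\mathsf B(w_0,R)$ satisfies*
$$
|f_k(w)-f_k(w_0)-\langle\nabla f_k(w_0),w-w_0\rangle|\lesssim \frac{R^2(\log m+R)^{L^2}}{\sqrt m}.
$$

We obtain Theorem 3.4 from a non-asymptotic statement about every neuron.

**Theorem 3.6.** *Suppose Assumptions 3.1 and 3.2 hold. Let $o$ be a vertex in layer $\ell\ge1$, and let $n$ count the non-input vertices from which $o$ is reachable, including $o$. For all $R>0$ and $p\ge\log(5n)$, with probability at least $1-e^{-p}$,*
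$$
\sup_{w\in\mathsf B(w_0,R)}\|H_{z_o}(w)\|\lesssim\frac{(\sqrt p+R)^{\ell^2}}{\sqrt m}.
$$

Under Assumption 3.3, counting backward paths from $o$ gives $n=O(m^{\kappa L})$. Hence $p=\log^2m$ is admissible for large $m$, and Theorem 3.4 follows. The input dimension is unrestricted.

**A fixed displacement needs less smoothness.** At a point $w_0+\Delta$ with $\Delta$ deterministic, the same proof works without the Lipschitz condition on $\sigma''$. For the supremum over the ball, that condition cannot be dropped. Both facts are shown in Appendix C.

### 3.1 Proof sketch of Theorem 3.6

Let dots denote derivatives along a direction in weight space, so that the quantity to bound is $\ddot z_o$. A layer with normalized weight matrix $W$ receives the vectors
$$
\sigma(z),\qquad \sigma'(z)\dot z,\qquad \sigma'(z)\ddot z+\sigma''(z)\dot z^2 .
$$
At initialization, testing its output against $c$ amounts to testing these vectors against the Gaussian vector $W^Tc$. By comparison, a coordinatewise Lipschitz function of $z,\dot z,\ddot z$ may be replaced by its arguments, each multiplied by its Lipschitz constant.

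The main point is to gain a factor $1/\sqrt m$ from $\dot z^2$. Ignoring logarithms, the $m$ largest coordinates of $\dot z$ have Euclidean norm $O(1)$, so all the others are $O(1/\sqrt m)$. On the small coordinates, squaring has Lipschitz constant $O(1/\sqrt m)$. On the large ones, $\dot z^2$ has $\ell_1$ norm $O(1)$, while the entries of $W^Tc$ are $O(1/\sqrt m)$. Both parts gain the factor. Appendix A gives the full argument.

## 4 Relation to optimization

On the event of Theorem 3.4, the gradient of $f_k$ changes by at most $R\sup\|H_{f_k}\|$ between $w_0$ and any point of the ball. This is the estimate used in [10] and [17, Section 4] to propagate the PL$^*$ condition from the initialization. Uniformity matters there, since the iterates of gradient descent depend on $w_0$.

## 5 Discussion and future directions

The proof uses little about the graph: distinct edges have independent weights, and each neuron beyond the first layer averages over at least $m$ edges. The size of the graph enters only through the condition $p\ge\log(5n)$. For fixed $R$, transition to linearity therefore persists whenever $\log n=o(m^{1/L^2})$. We do not settle the case of exponentially large in-degrees, raised in [17], and have not optimized the exponent $L^2$.

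## References

1. A. Banerjee, P. Cisneros-Velarde, L. Zhu, M. Belkin. Restricted strong convexity of deep learning models with smooth activations. arXiv:2209.15106.
2. A. Barron, J. Klusowski. Complexity, statistical risk, and metric entropy of deep nets using total path variation. arXiv:1902.00800.
3. P. Bartlett, S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR* 3, 2002.
4. X. Fernique. Régularité des trajectoires des fonctions aléatoires gaussiennes. *Lecture Notes in Math.* 480, Springer, 1975.
5. N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.
6. A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.
7. M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
8. C. Liu, L. Zhu, M. Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. *NeurIPS*, 2020.
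9. C. Liu, L. Zhu, M. Belkin. Transition to linearity of wide neural networks is an emerging property of assembling weak models. *ICLR*, 2022.
10. C. Liu, L. Zhu, M. Belkin. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. *Appl. Comput. Harmon. Anal.* 59, 2022.
11. S. Mendelson. Upper bounds on product and multiplier empirical processes. arXiv:1410.8003.
12. V. Nagarajan, J. Z. Kolter. Generalization in deep networks: the role of distance from initialization. arXiv:1901.01672.
13. J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.
14. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
15. R. Vitale. Some comparisons for Gaussian processes. *Proc. Amer. Math. Soc.* 128, 2000.
16. J. Zhou, P. Wang, D. Wagner, Y. Lei, M. Kloft, Y. Ying. Minimax-optimal generalization bounds for smooth deep neural networks trained by (stochastic) gradient descent. arXiv:2606.06772.
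17. L. Zhu, C. Liu, M. Belkin. Transition to linearity of general neural networks with directed acyclic graph architecture. *NeurIPS*, 2022. arXiv:2205.11786.

# Appendix

## A Proof of Theorem 3.6

Delete the vertices from which $o$ is not reachable. The remaining vertices keep their layers and in-degrees, and $n$ of them are non-inputs.

**Notations for fields.** Let $\theta=(\Delta,a)$ range over $\Theta=\mathsf B(0,R)\times\mathsf B(0,1)$. Pre-activations are evaluated at $w=w_0+\Delta$, and dots denote derivatives at $w$ in the direction $a$. Since the Hessian is symmetric,
$$
\sup_{w\in\mathsf B(w_0,R)}\|H_{z_o}(w)\|=\sup_\theta|\ddot z_o|. \tag{1}
$$

A *field* is a random vector $y(\theta)$, continuous in $\theta$, with at most $n$ coordinates. For $q\ge1$, put
$$
[y]_q=\sup_{\|c\|\le1}\Big\|\sup_\theta|\langle c,y(\theta)\rangle|\Big\|_{L^q},
$$
where $c$ is deterministic. This quantity obeys the triangle inequality and is nondecreasing in $q$. By Cauchy–Schwarz, for any random scalar $K$,
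$$
[y]_q\le\Big\|\sup_\theta\|y\|\Big\|_{L^q},\qquad [Ky]_q\le\|K\|_{L^{2q}}[y]_{2q}. \tag{2}
$$
High moments control the largest coordinates.

**Lemma A.1.** *If $q\ge k\log(5n)$, then $\big\|\sup_\theta\|y\|_{(k)}\big\|_{L^q}\le2e\,[y]_q$.*

**One layer.** Let $z$ collect the pre-activations of layers $1,\dots,\ell$, and let $z^+$ collect those of layer $\ell+1$. Set $\alpha_u=x_u$ for inputs. For other vertices, set $\alpha_u=\sigma_u(0)$ and $\phi_u=\sigma_u-\sigma_u(0)$. Then
$$
z^+=\beta(w)+W(w)\phi(z), \tag{3}
$$
where
$$
\beta(w)_v=\sum_{u\to v}\frac{w_{uv}\alpha_u}{\sqrt{m_v}},\qquad
(W(w)y)_v=\sum_{u\to v}\frac{w_{uv}y_u}{\sqrt{m_v}},
$$
with the convention $y_u=0$ on inputs. Both $\beta$ and $W$ are linear in $w$.

For $\ell=0$ the term with $W$ is absent. For $\ell\ge1$ every row has $m_v\ge m$, and the mean of $m_v$ numbers is at most the mean of the $m$ largest. Cauchy–Schwarz in each row therefore gives, for any weight vector $a$,
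$$
\|\beta(a)\|\lesssim\|a\|,\qquad
\|W(a)y\|\le\|a\|\frac{\|y\|_{(m)}}{\sqrt m}\le\|a\|\,\|y\|_\infty. \tag{4}
$$
By the first bound, $\langle c,\beta(w_0)\rangle$ is a centered Gaussian of variance $\lesssim\|c\|^2$, and $\|\beta(\Delta)\|\lesssim R$. Hence
$$
[\beta(w)]_q\lesssim\sqrt q+R. \tag{5}
$$

Write $y\prec(y_1,\dots,y_j)$, with $j\le3$, if for all $\theta,\theta'$, coordinatewise,
$$
|y(\theta)|\lesssim\sum_i|y_i(\theta)|,\qquad
|y(\theta)-y(\theta')|\lesssim\sum_i|y_i(\theta)-y_i(\theta')|.
$$
From now on, $W$ without an argument means $W(w_0+\Delta)$.

**Lemma A.2.** *Let $\ell\ge1$ and $q\ge\log(5n)$. Let $y,y_1,\dots,y_j$ be fields indexed like $z$ and determined by the initial weights entering layers $1,\dots,\ell$.*

*(a) If $y\prec(y_1,\dots,y_j)$, then $[Wy]_q\lesssim\big(1+R+\sqrt{q/m}\big)\sum_i[y_i]_q$.*

*(b) In all cases, $[Wy]_q\lesssim\dfrac{\sqrt q+R}{\sqrt m}\,\big\|\sup_\theta\|y\|_1\big\|_{L^q}$.*

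Both lemmas are proved in Appendix B.

**The induction.** We show that for every $p\ge\log(5n)$, with $D=\sqrt p+R\ge1$ and $Q=D^{\ell(\ell+1)/2}$,
$$
[z]_{kp}\lesssim\sqrt k\,D^\ell\ \ \text{for }k\in\{1,m\},\qquad
[\dot z]_{mp}\lesssim Q,\qquad
[\ddot z]_p\lesssim\frac{D^{\ell^2}}{\sqrt m}. \tag{6}
$$
This suffices. Taking $c$ to be the coordinate vector of $o$ in the last bound controls the $L^p$ norm of (1). Markov's inequality, $\mathbb P(|X|>e\|X\|_{L^p})\le e^{-p}$, then gives Theorem 3.6.

For $\ell=1$ we have $z=\beta(w)$, $\dot z=\beta(a)$ and $\ddot z=0$, so (6) follows from (4) and (5).

Suppose (6) holds for $\ell$. By the triangle inequality, it is enough to bound $z^+$ and its two derivatives. We may use (6) at $2p$ and $4p$ as well, which changes $D$ by a factor of at most $2$. For $q\le mp$, the factor in Lemma A.2(a) is $\lesssim D$.

*Clipping.* Define the random scalars
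$$
T=\sup_\theta\|\dot z\|_{(m)},\qquad h=\frac T{\sqrt m},\qquad M=\sup_\theta\|\ddot z\|_\infty .
$$
They depend only on the initial weights entering layers $1,\dots,\ell$. By Lemma A.1, (6) and $D^{\ell^2}\le Q^2$,
$$
\|T\|_{L^{4mp}}\lesssim Q,\qquad \|M+h^2\|_{L^{2p}}\lesssim Q^2/\sqrt m. \tag{7}
$$
Let $b$ be $\dot z$ with each coordinate clipped to $[-h,h]$, and put
$$
r_1=\sigma'(z)(\dot z-b),\qquad r_2=\sigma''(z)(\dot z^2-b^2).
$$
Fewer than $m$ coordinates are clipped, since otherwise $\|\dot z\|_{(m)}>T$. As $|\sigma'|,|\sigma''|\le\gamma$, it follows that
$$
\|r_1\|\le\gamma T,\qquad\|r_2\|_1\le\gamma T^2. \tag{8}
$$

Differentiating (3) gives
$$
\begin{aligned}
\dot z^+&=\beta(a)+W(a)\phi(z)+W\big(\sigma'(z)b+r_1\big),\\
\ddot z^+&=2W(a)\big(\sigma'(z)\dot z\big)+W\big(\sigma'(z)\ddot z+\sigma''(z)b^2\big)+Wr_2 .
\end{aligned}
$$
The fields appearing here satisfy
$$
\begin{aligned}
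\phi(z)&\prec(z),\\
\sigma'(z)b+r_1&\prec(\dot z,\ hz,\ r_1),\\
\sigma'(z)\ddot z+\sigma''(z)b^2&\prec(\ddot z,\ h\dot z,\ (M+h^2)z).
\end{aligned} \tag{9}
$$
The first relation holds because $\phi$ is Lipschitz and $\phi(0)=0$. For the others, clipping is a contraction, so $b\prec(\dot z)$ and $b^2\prec(h\dot z)$. Moreover, for $\psi\in\{\sigma',\sigma''\}$ we have $|\psi(s)t|\le\gamma|t|$ and
$$
|\psi(s)t-\psi(s')t'|\le\gamma|t-t'|+\gamma|t'|\,|s-s'|. \tag{10}
$$
Apply these with $t$ a coordinate of $b$, $\ddot z$ or $b^2$, which are bounded by $h$, $M$ and $h^2$ respectively. This proves (9).

*Values.* By (5), (9) and Lemma A.2(a), for $k\in\{1,m\}$,
$$
[z^+]_{kp}\lesssim\sqrt{kp}+R+D[z]_{kp}\lesssim\sqrt k\,D^{\ell+1}.
$$

*First derivatives.* By (2), (4) and Lemma A.1, $[W(a)\phi(z)]_{mp}\lesssim[z]_{mp}/\sqrt m\lesssim D^\ell$. Using (9) and Lemma A.2(a), followed by (2) and (6)–(8), we get
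$$
\begin{aligned}
[\dot z^+]_{mp}&\lesssim1+D^\ell+D\big([\dot z]_{mp}+[hz]_{mp}+[r_1]_{mp}\big)\\
&\lesssim D^\ell+D\Big(Q+\frac Q{\sqrt m}\sqrt m\,D^\ell+Q\Big)\\
&\lesssim D^{\ell+1}Q=D^{(\ell+1)(\ell+2)/2}.
\end{aligned}
$$

*Second derivatives.* By (4), the first term of $\ddot z^+$ has Euclidean norm at most $2\gamma T/\sqrt m$. Apply Lemma A.2(a) to the second term and Lemma A.2(b) to the third. With (2) and (6)–(9), this yields
$$
\begin{aligned}
[\ddot z^+]_p&\lesssim\frac Q{\sqrt m}+D\big([\ddot z]_p+[h\dot z]_p+[(M+h^2)z]_p\big)+\frac{DQ^2}{\sqrt m}\\
&\lesssim\frac{Q+D\,(Q^2+Q^2+Q^2D^\ell)+DQ^2}{\sqrt m}\\
&\lesssim\frac{D^{\ell+1}Q^2}{\sqrt m}=\frac{D^{(\ell+1)^2}}{\sqrt m}.
\end{aligned}
$$
These are the three bounds of (6) for $\ell+1$. $\square$

## B Proofs of the two lemmas

We use two textbook facts.

- **Nets** [14, Corollary 4.2.13]. The unit sphere of $\mathbb R^k$ has a $\frac12$-net with at most $5^k$ points.
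- **Gaussian comparison** ([4], [7, Theorem 3.15]; see also [15]). Let $X,Y$ be centered Gaussian vectors with $\mathbb E(Y_s-Y_t)^2\le\mathbb E(X_s-X_t)^2$ for all indices $s,t$. Then for every $q\ge1$,
$$
\mathbb E\max_{s,t}|Y_s-Y_t|^q\le\mathbb E\max_{s,t}|X_s-X_t|^q .
$$

By monotone convergence, the comparison extends to continuous processes on a compact metric space.

**Proof of Lemma A.1.** For each set of $\min(k,\dim y)$ coordinates, take a $\frac12$-net of the unit vectors supported there. The union $\mathcal C$ of these nets has at most $(5n)^k$ points, and $\|y\|_{(k)}\le2\max_{c\in\mathcal C}|\langle c,y\rangle|$. Bounding the maximum of the $q$-th powers by their sum gives
$$
\Big\|\sup_\theta\|y\|_{(k)}\Big\|_{L^q}\le2|\mathcal C|^{1/q}[y]_q\le2e\,[y]_q.\qquad\square
$$

**Proof of Lemma A.2.** Write $W=W(w_0)+W(\Delta)$. By (4), $\|W(\Delta)y\|\le R\|y\|_1/\sqrt m$, and in case (a) also $\|W(\Delta)y\|\lesssim R\sum_i\|y_i\|_\infty$. By (2) and Lemma A.1 with $k=1$, these account for the terms containing $R$.

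For $W(w_0)$, fix $\|c\|\le1$ and put $\xi=W(w_0)^Tc$, so that $\langle c,W(w_0)y\rangle=\langle\xi,y\rangle$. The vector $\xi$ is independent of the fields. Its coordinates involve disjoint sets of edges, so they are independent centered Gaussians. Their variances satisfy
$$
s_u^2=\sum_{v:\,u\to v}\frac{c_v^2}{m_v}\le\frac1m,\qquad\sum_us_u^2\le1.
$$

*(b)* We have $\big\|\|\xi\|_\infty\big\|_{L^q}\le n^{1/q}\max_u\|\xi_u\|_{L^q}\lesssim\sqrt{q/m}$. The claim follows from $|\langle\xi,y\rangle|\le\|\xi\|_\infty\|y\|_1$ and independence.

*(a)* Since $(1-t)^{-1/2}\le e^t$ on $[0,\frac12]$,
$$
\mathbb E\,e^{m\|\xi\|^2/4}=\prod_u(1-ms_u^2/2)^{-1/2}\le e^{m/2}.
$$
Thus $\mathbb P(\|\xi\|^2>2+4t/m)\le e^{-t}$ for $t\ge0$, and $\big\|\|\xi\|\big\|_{L^q}\lesssim1+\sqrt{q/m}$.

Adjoin to $\Theta$ an isolated point at which all the fields vanish. The relation $\prec$ says that the increment inequality holds on this enlarged set. Let $\xi^{(1)},\dots,\xi^{(j)}$ be fresh independent copies of $\xi$, and set
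$$
Y_\theta=\langle\xi,y(\theta)\rangle,\qquad X_\theta=\sum_i\langle\xi^{(i)},y_i(\theta)\rangle .
$$
Conditionally on the fields, these are centered Gaussian processes that vanish at the added point, and
$$
\begin{aligned}
\mathbb E(Y_\theta-Y_{\theta'})^2&=\sum_us_u^2\big(y(\theta)-y(\theta')\big)_u^2\\
&\lesssim\sum_{i,u}s_u^2\big(y_i(\theta)-y_i(\theta')\big)_u^2=\mathbb E(X_\theta-X_{\theta'})^2 .
\end{aligned}
$$
Apply Gaussian comparison to $Y$ and a constant multiple of $X$, and then average over the fields. We obtain
$$
\Big\|\sup_\theta|\langle\xi,y\rangle|\Big\|_{L^q}
\lesssim\sum_i\Big\|\sup_\theta|\langle\xi^{(i)},y_i\rangle|\Big\|_{L^q}
\le\big\|\|\xi\|\big\|_{L^q}\sum_i[y_i]_q .
$$
The last step conditions on $\xi^{(i)}$ and uses the definition of $[y_i]_q$. $\square$

## C The Lipschitz condition on the second derivative

This appendix is not needed for Theorem 3.4.

**Proposition C.1.** *Remove from Assumption 3.2 the requirement that $\sigma''$ be Lipschitz.*

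*(a) For each deterministic $\Delta$ with $\|\Delta\|\le R$, the bounds of Theorems 3.4 and 3.6 hold at $w=w_0+\Delta$, with the same probabilities.*

*(b) There are networks with $L=3$, $C_x=\gamma=1$ and in-degrees at most $m^3$ for which $\sup_{w\in\mathsf B(w_0,4)}\|H_f(w)\|\ge\sqrt m/2$ with probability tending to one.*

**Proof.** (a) Repeat the proof with $\Theta=\{\Delta\}\times\mathsf B(0,1)$. Now $z$ does not depend on $\theta$, so the fields remain continuous and (10) is needed only with $s=s'$. The Lipschitz condition on $\sigma''$ was used nowhere else.

(b) Take a fully connected network with one input $x=1$ and layers of sizes $m$, $N=m^3$ and $1$. The first layer has identity activations and weights $t_1,\dots,t_m$. The second has activation $\sigma(s)=-N^{-1}\sin(\sqrt N s)$, so $|\sigma'|,|\sigma''|\le1$. With output weights $g_v$,
$$
z_v=\frac1{\sqrt m}\sum_iw_{iv}t_i,\qquad
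\frac{\partial^2f}{\partial t_1^2}=\frac1{m\sqrt N}\sum_{v=1}^Ng_vw_{1v}^2\sin(\sqrt Nz_v).
$$
With probability tending to one, $\|(t_2,\dots,t_m)\|\ge\pi\sqrt m/4$ at initialization. On this event, any shift of $z_v$ of size at most $\pi/\sqrt N$ can be produced by moving $(w_{2v},\dots,w_{mv})$ a distance at most $4/\sqrt N$.

Choose these shifts so that $\sin(\sqrt Nz_v)=\operatorname{sign}g_v$ for every $v$. The total displacement is at most $4$. At the new point, the law of large numbers gives, in probability,
$$
\frac1{\sqrt m}\frac{\partial^2f}{\partial t_1^2}=\frac1N\sum_{v=1}^N|g_v|w_{1v}^2\longrightarrow\sqrt{2/\pi}>\frac12.\qquad\square
$$
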